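\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[shortlabels]{enumitem}

\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\q}{\mathfrak q}
\newcommand{\qhat}{\widehat{\mathfrak q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\psiG}{\psi_{\mathrm G}}
\newcommand{\psiC}{\psi_{\mathrm C}}
\newcommand{\psiT}{\psi_{\mathrm T}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
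\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Quadratic functionals under unknown dependence]{Quadratic functionals in inverse problems with partially unknown operator: minimax rates under unknown dependence between the two noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G05 (primary), 62G10, 62C20 (secondary)}
\keywords{Inverse problem, noisy eigenvalues, quadratic functional, coupling, minimax lower bound, goodness-of-fit testing.}

\begin{document}

\begin{abstract}
In the Gaussian sequence model with noisy eigenvalues, the noise in the data (level $\eps$) and the noise in the eigenvalues (level $\sigma$) are usually taken to be independent. We keep each of them white and Gaussian but leave their joint law unknown. The target is the squared norm of a signal of Sobolev smoothness $p$, and the eigenvalues are of order $j^{-a}$. If the noises are jointly Gaussian, with unknown index-dependent correlations of size at most $\rho$, the minimax root mean squared error acquires the additional term $(\rho\eps\sigma)^{4p/(4a+2p+1)}$. If the joint law is arbitrary and $\sigma$ is a fixed power of $\eps$, the additional term is
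\[
\big(\eps^2\sigma/\sqrt{\log\log(1/\eps)}\big)^{2p/(3a+2p+1)},
\]
and the iterated logarithm is sharp. The rate found by Kroll for independent noises remains valid at all noise levels if and only if $p\ge a/2+1/8$ in the first case (with $\rho=1$), and $p\ge a/2+1/4$ in the second. We also determine the rate of goodness-of-fit testing, in the worst case over the null hypothesis.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem statement}
Suppose that we observe
\begin{equation}\label{eqModel}
X_j=\lambda_j\theta_j+\eps\xi_j,\qquad Y_j=\lambda_j+\sigma\eta_j,\qquad j=1,2,\dots,
\end{equation}
where $\eps,\sigma\in(0,1)$ and each of the sequences $\xi$ and $\eta$ is i.i.d.\ standard normal. The signal and the eigenvalues belong to
\[
\Theta=\Big\{\theta:\sum_{j\ge1} j^{2p}\theta_j^2\le L^2\Big\}\quad\text{and}\quad
\Ec=\big\{\lambda: d^{-1}j^{-a}\le|\lambda_j|\le dj^{-a}\text{ for all }j\big\},
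\]
with known $a,p,L>0$ and $d>1$. These assumptions hold throughout the paper.

When $\xi$ and $\eta$ are independent, Kroll \cite{Kro19} showed that the minimax root mean squared error for $\q(\theta)=\sum_j\theta_j^2$ is of order
\begin{equation}\label{eqPsi0}
\psi_0=\eps\vee\eps^{8p/(4a+4p+1)}\vee\sigma\vee\sigma^{2p/a}.
\end{equation}
For the estimation of $\theta$ itself, and for signal detection, the independence of $\xi$ and $\eta$ can be dropped at no cost (Remark~\ref{remTheta}). It is tempting to drop it for $\q$ as well, since $X$ and $Y$ may come from overlapping measurements. This leads to two questions.
\begin{enumerate}
\item Does the rate \eqref{eqPsi0} survive when the joint law of $(\xi,\eta)$ is unknown? If not, what replaces it?
\item What happens to the rate of testing $\theta=\theta^\circ$?
\end{enumerate}

\subsection{Related work}
Estimation of $\theta$ in model \eqref{eqModel} is studied in \cite{CH05,JS13}, and quadratic functionals with known eigenvalues in \cite{BM11}. The closest work to ours is \cite{Kro19}. Its estimator is a sum of ratios whose numerators and denominators are independent, by the assumption on the noises and by sample cloning. Goodness-of-fit testing with noisy eigenvalues is treated in \cite{MS17,Kro19}. Schluttenhofer and Johannes \cite{SJ20} obtain radii that depend on the null hypothesis, as well as adaptive tests. All these papers on noisy eigenvalues assume that the two noises are independent.

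Hoffmann and Rei{\ss} \cite[Section 2]{HR08} point out that the two noises are correlated in instrumental regression. In that model, Breunig and Chen \cite{BC22} estimate quadratic functionals by a leave-one-out method. This requires the individual observations, whereas we have only the two sequences \eqref{eqModel}. Wang, Yang and Tsybakov \cite{WYT24} estimate the norm of a directly observed sparse vector under unknown correlations among its coordinates. In our model the law of each noise sequence is known, and only the way they are joined is not. We are not aware of earlier minimax rates for this situation.

Several of our tools are classical. The pairing of approximately unbiased estimators with lower bounds from two mixtures is familiar from \cite{LNS99,CL11}, and the underlying duality is developed in \cite{PW19}. In the Gaussian case we combine Plackett's identity \cite{Pla54} with a series of the type used by Tychonoff \cite{Tyc35} for the heat equation. For arbitrary dependence we use a quantitative form of Runge's pole-pushing argument, and a construction at the critical case of Hardy's uncertainty principle \cite{Har33}.

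\subsection{Organisation and main contributions of the paper}
Section~\ref{secMeth} fixes the framework. Sections~\ref{secUpper} and~\ref{secLower} give upper and lower bounds for estimation, and Section~\ref{secTest} treats testing. The longer proofs are in the appendix.
\begin{itemize}
\item For jointly Gaussian noises with $|\Eb\xi_j\eta_j|\le\rho$, the minimax error is of order
\[
\psi_0\vee(\rho\eps\sigma)^{4p/(4a+2p+1)},
\]
uniformly in $\eps$, $\sigma$ and $\rho$.
\item For an arbitrary joint law and $\sigma=\eps^s$, with $s>0$ fixed and $\eps\to0$, it is of order
\[
\psi_0\vee\bigg(\frac{\eps^2\sigma}{\sqrt{\log\log(1/\eps)}}\bigg)^{2p/(3a+2p+1)}.
\]
The lower bound holds even if the pairs $(\xi_j,\eta_j)$ are known to be independent across $j$, with $\xi_j$ and $\eta_j$ uncorrelated. For the upper bound we replace the usual statistic $X_j^2-\eps^2$ by a slightly biased one.
\item We find the exact range of $(a,p)$ in which \eqref{eqPsi0} extends to dependent noises. At equal noise levels, Gaussian dependence is harmless, while arbitrary dependence costs a power of $\eps$ exactly when $p<1/4$.
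\item For goodness-of-fit testing, in the worst case over $\theta^\circ\in\Theta$, arbitrary dependence is no worse than Gaussian dependence with $\rho=1$. The rate again contains the term $(\rho\eps\sigma)^{4p/(4a+2p+1)}$.
\end{itemize}

\section{Methodology}\label{secMeth}

\subsection{Notation}
Constants in $\lesssim$ and $\asymp$ depend only on $a,p,d,L$ unless we say otherwise. The letter $Z$ denotes a standard normal variable and $\phi$ its density. We put $\ell(x)=\log\log(16+x)$ and, for $\rho\in[0,1]$,
\[
b=3a+2p+1,\qquad \psiC=(\eps^2\sigma)^{2p/b},\qquad \psiG=(\rho\eps\sigma)^{4p/(4a+2p+1)}.
\]
The number $k_0=\psi_0^{-1/(2p)}$ satisfies $\sigma\le k_0^{-a}$ and $\eps\le k_0^{-a-p-1/4}$. Hence, for $k\le k_0$ and $\theta\in\Theta$,
\begin{equation}\label{eqBasic}
\sigma k^a\le1,\quad \eps^2k^{2a+1/2}\le\psi_0,\quad
\eps^2\sum_{j\le k}j^{2a}\theta_j^2\le L^2\psi_0^2,\quad
\sigma\sum_{j\le k}j^a\theta_j^2\le L^2\psi_0 .
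\end{equation}
For every $k\ge1$ and $\theta\in\Theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqLone}
\sum_{j\le k}j^{2a}|\theta_j|\lesssim k^{2a-p+1/2}+\sqrt{1+\log k}\lesssim k^{2a-p+1/2}+k^a .
\end{equation}

\subsection{Truncated series estimator}
Fix a smooth, compactly supported function $w$ with $w(y)=y^{-2}$ for $d^{-1}\le|y|\le d$. Put $w_j(y)=j^{2a}w(j^ay)$. Then $w_j(\lambda_j)=\lambda_j^{-2}$ for $\lambda\in\Ec$, and $\|w_j^{(n)}\|_\infty\lesssim j^{(2+n)a}$ for $n\le2$. Our estimators have the form
\begin{equation}\label{eqEst}
\qhat_k=\eps^2\sum_{j\le k}g_j(X_j/\eps)\,w_j(Y_j).
\end{equation}
The choice $g_j(x)=x^2-1$ gives a smoothed version of the estimator in \cite{Kro19}.

\subsection{Minimax estimation}
A \emph{coupling} is a joint law of $(\xi,\eta)$ under which each of the two sequences is i.i.d.\ standard normal. We consider three classes:
\begin{itemize}
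\item $\Cc$ consists of all couplings;
\item $\Gc_\rho$ consists of the jointly Gaussian couplings with $|\Eb\xi_j\eta_j|\le\rho$ for all $j$, with no further condition on $\Eb\xi_i\eta_j$ for $i\ne j$;
\item $\Uc$ consists of the couplings under which the pairs $(\xi_j,\eta_j)$ are independent across $j$ and $\Eb\xi_j\eta_j=0$.
\end{itemize}
For a class $\Qc$ of couplings, let
\[
\Mc(\Qc)=\inf_{\widetilde\q}\ \sup_{\theta\in\Theta,\ \lambda\in\Ec,\ Q\in\Qc}\big(\Eb[(\widetilde\q-\q(\theta))^2]\big)^{1/2},
\]
where $\widetilde\q$ runs over all measurable functions of $(X,Y)$. The rates in \cite{Kro19} refer to the square of this quantity. Each of our classes contains the independent coupling, so \cite[Section 4 and Table 1]{Kro19} gives
\begin{equation}\label{eqKroll}
\Mc(\Qc)\gtrsim\psi_0\qquad\text{for }\Qc\in\{\Cc,\Gc_\rho,\Uc\}.
\end{equation}

\subsection{Minimax theory of testing}
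For $x>0$ put
\[
\Rc(x)=\sup_{\theta^\circ\in\Theta}\inf_\Delta\Big\{\sup_{\lambda,Q}\Pb_{\theta^\circ}(\Delta=1)+\sup_{\lambda,Q}\ \sup_{\theta\in\Theta:\ \|\theta-\theta^\circ\|^2\ge x}\Pb_\theta(\Delta=0)\Big\},
\]
where $\Delta$ runs over all tests, $\lambda\in\Ec$ and $Q\in\Qc$. We call $\psi$ the \emph{minimax testing rate} over $\Qc$ if, for each $\alpha\in(0,1)$, there are $c,C>0$ depending only on $\alpha,a,p,d,L$ such that $\Rc(C\psi)\le\alpha$ and $\Rc(c\psi)\ge1-\alpha$.

\section{Minimax upper bounds}\label{secUpper}

\subsection{Gaussian dependence}

\begin{theorem}\label{thmUpperG}
For all $\eps,\sigma\in(0,1)$ and $\rho\in[0,1]$, we have $\Mc(\Gc_\rho)\lesssim\psi_0\vee\psiG$.
\end{theorem}

\begin{proof}
In \eqref{eqEst} take $g_j(x)=x^2-1$ and $k=\lfloor(\psi_0\vee\psiG)^{-1/(2p)}\rfloor$. Then $k\le k_0$ and $\rho\eps\sigma\le k^{-2a-p-1/2}$. Write $\mu_j=\lambda_j\theta_j$ and $\rho_j=\Eb\xi_j\eta_j$. Conditioning on $\eta_j$ and integrating by parts, we find
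\[
\Eb[(X_j^2-\eps^2)w_j(Y_j)]=\mu_j^2\,\Eb w_j(Y_j)+2\rho_j\eps\sigma\mu_j\,\Eb w_j'(Y_j)+(\rho_j\eps\sigma)^2\,\Eb w_j''(Y_j).
\]
By \eqref{eqBasic} and \eqref{eqLone},
\[
|\Eb\qhat_k-\q(\theta)|\lesssim k^{-2p}+\sigma\sum_{j\le k}j^a\theta_j^2+\rho\eps\sigma\sum_{j\le k}j^{2a}|\theta_j|+(\rho\eps\sigma)^2k^{4a+1}\lesssim k^{-2p}+\psi_0 .
\]
The covariance matrix of $(\xi_j,\eta_j)_{j\le k}$ has operator norm at most $2$. The Gaussian Poincar\'e inequality and \eqref{eqBasic} therefore give
\[
\var\qhat_k\lesssim\sum_{j\le k}\big\{\eps^2j^{4a}(\mu_j^2+\eps^2)+\sigma^2j^{6a}(\mu_j^4+\eps^4)\big\}\lesssim\psi_0^2 .\qedhere
\]
\end{proof}

\subsection{Arbitrary dependence}
Under a general coupling, $\xi_j^2-1$ can be correlated with $\eta_j$. We therefore look for a function $g$ such that $g(m+Z)$ is nearly unbiased for $m^2$, while $\Eb|g(\xi_j)\eta_j|$ is small under every coupling. The next result provides one, at a doubly exponential cost in size. It is proved in Appendix~\ref{appKernel}.

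\begin{proposition}\label{propKernel}
There is an absolute constant $C_1$ such that, for all $H\ge1$ and $0<V\le H$, some smooth function $g(x)=x^2-1-h(x)$ satisfies
\begin{enumerate}[(i)]
\item $\|h\|_\infty+\|h'\|_\infty\le\exp(e^{C_1H})$,
\item $|\Eb g(m+Z)-m^2|\le C_1(V/H)\,m^2$ for all $m\in\R$,
\item $\|g\phi\|_\infty+\Eb|Zg(Z)|\le C_1V^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thmUpperC}
For all $\eps,\sigma\in(0,1)$, we have $\Mc(\Cc)\lesssim\psi_0\vee\psiC\,\ell(\psiC/\psi_0)^{-p/b}$.
\end{theorem}

\begin{proof}
Let $k\le k_0$ and $K\ge1$. Suppose that the functions $g_j(x)=x^2-1-h_j(x)$ satisfy
\[
\|h_j\|_\infty+\|h_j'\|_\infty\le K,\qquad|\Eb g_j(m+Z)-m^2|\le C_1(j/k)^{2p}m^2 ,
\]
and put $D_j=\|g_j\phi\|_\infty+\Eb|Zg_j(Z)|$. We claim that, under every coupling,
\begin{equation}\label{eqRisk}
\|\qhat_k-\q(\theta)\|_{L^2}\lesssim k^{-2p}+\eps^2\sigma\sum_{j\le k}j^{3a}D_j+K\psi_0+K\big(\psi_0\,\eps^2\sigma k^{3a+1}\big)^{1/2}.
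\end{equation}
Write $m_j=\lambda_j\theta_j/\eps$ and $G_j=g_j(m_j+\xi_j)$. Then $\qhat_k-\q(\theta)=T_1+T_2+T_3$, where
\begin{gather*}
T_1=\eps^2\sum_{j\le k}\lambda_j^{-2}(G_j-\Eb G_j),\qquad
T_2=\eps^2\sum_{j\le k}\lambda_j^{-2}(\Eb G_j-m_j^2)-\sum_{j>k}\theta_j^2,\\
T_3=\eps^2\sum_{j\le k}G_j\,\big(w_j(Y_j)-w_j(\lambda_j)\big).
\end{gather*}
The $G_j$ are independent and $\var G_j\lesssim K^2+m_j^2$, so $\|T_1\|_{L^2}\lesssim K\psi_0$ by \eqref{eqBasic}. Since $\theta\in\Theta$, we have $|T_2|\lesssim k^{-2p}$.

Only $T_3$ involves the coupling. Distinguishing the cases $|y|\le2|x|$ and $|y|>2|x|$, we see that
\[
|y\,g_j(x)|\le2|x\,g_j(x)|+\sqrt{2\pi}\,D_j|y|e^{y^2/8}.
\]
Also $|G_j-g_j(\xi_j)|\le m_j^2+|m_j|(2|\xi_j|+K)$. Therefore
\[
|T_3|\lesssim\eps^2\sigma\sum_{j\le k}j^{3a}\Big\{|\xi_jg_j(\xi_j)|+D_j|\eta_j|e^{\eta_j^2/8}+m_j^2|\eta_j|+|m_j|(|\xi_j|+K)|\eta_j|\Big\}.
\]
The variables $|\xi_jg_j(\xi_j)|$ are independent, with means at most $D_j$ and variances $\lesssim K^2$. For the other three terms we use Minkowski's inequality. Here $\Eb\eta_j^2e^{\eta_j^2/4}<\infty$, and $\Eb\xi_j^2\eta_j^2\le3$ under every coupling. This gives
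\[
\|T_3\|_{L^2}\lesssim\eps^2\sigma\Big\{\sum_{j\le k}j^{3a}D_j+Kk^{3a+1/2}+\sum_{j\le k}j^{3a}m_j^2+K\sum_{j\le k}j^{3a}|m_j|\Big\}.
\]
By \eqref{eqBasic}, $\eps^2\sigma k^{3a+1/2}\le\psi_0$ and $\eps^2\sigma\sum_{j\le k}j^{3a}m_j^2\lesssim\psi_0$. The Cauchy--Schwarz inequality for the last sum now yields \eqref{eqRisk}.

Put $N=\psiC/\psi_0$, and let $N_0>1$ be a large constant.

\emph{Case 1: $N\le N_0$.} Take $h_j=0$, $K=1$ and $k=\lfloor k_0\rfloor$. Then $\eps^2\sigma k^{3a+1}\le N^{b/(2p)}\psi_0$, so \eqref{eqRisk} is $\lesssim\psi_0$.

\emph{Case 2: $N>N_0$.} Now $\eps\vee\sigma<\psiC\le(\eps\vee\sigma)^{6p/b}$, which forces $4p<3a+1$. Define $H$, $K$ and $k$ by
\[
K=\exp(e^{C_1H})=N^{1/4},\qquad k=\lfloor\psiC^{-1/(2p)}H^{1/(2b)}\rfloor .
\]
If $N_0$ is large enough, then $H\ge1$, $H\asymp\ell(N)$ and $k\le k_0$. Take $g_j$ from Proposition~\ref{propKernel} with $V=H(j/k)^{2p}$. Then
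\[
\sum_{j\le k}j^{3a}D_j\lesssim H^{-1/2}k^{3a+1},\qquad \eps^2\sigma k^{3a+1}\le\psiC H^{1/2-p/b}.
\]
Thus the first two terms of \eqref{eqRisk} are $\lesssim\psiC H^{-p/b}$. The last two are $\lesssim\psiC(H/N)^{1/4}\lesssim\psiC H^{-p/b}$.
\end{proof}

\begin{remark}\label{remTheta}
The estimator $\widehat\theta_j=X_jY_jw_j(Y_j)$ satisfies $|\widehat\theta_j-\theta_j|\lesssim\eps j^a|\xi_j|+\sigma j^a|\theta_j\eta_j|$. The usual risk bound for estimating $\theta$ therefore holds under every coupling. The same is true for the optimal signal detection test of \cite[Section 5.1]{Kro19}, which uses only $X$.
\end{remark}

\section{Minimax lower bounds}\label{secLower}

The two theorems of this section are proved in Appendix~\ref{appLower}.

\subsection{Gaussian dependence}

\begin{theorem}\label{thmLowerG}
For all $\eps,\sigma\in(0,1)$ and $\rho\in[0,1]$, we have $\Mc(\Gc_\rho)\gtrsim\psi_0\vee\psiG$.
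\end{theorem}

The proof constructs two priors on the signal, the eigenvalues and the correlations under which the observations have exactly the same law.

\subsection{Arbitrary dependence}

\begin{theorem}\label{thmLowerC}
Let $\delta>0$ and assume that $\psi_0\le\psiC^{1+\delta}$. Then
\[
\Mc(\Cc)\ge\Mc(\Uc)\gtrsim\psiC\,\ell(1/\psiC)^{-p/b},
\]
with a constant that may also depend on $\delta$.
\end{theorem}

Here the two priors associate the non-zero values of $\lambda_j\theta_j$ with the eigenvalues in different ways. The difference is concealed by a conditional mean of $\eta_j$ that depends on $|\xi_j|$.

\begin{corollary}\label{corRates}
\leavevmode
\begin{enumerate}[(a)]
\item If $\sigma=\eps^s$ for a fixed $s>0$, then, with constants that may depend on $s$,
\[
\Mc(\Cc)\asymp\Mc(\Uc)\asymp\psi_0\vee\big(\eps^2\sigma/\sqrt{\ell(1/\eps)}\big)^{2p/(3a+2p+1)}.
\]
\item $\Mc(\Gc_1)\asymp\psi_0$ holds uniformly in $\eps,\sigma\in(0,1)$ if and only if $p\ge a/2+1/8$.
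\item $\Mc(\Cc)\asymp\psi_0$ holds uniformly in $\eps,\sigma\in(0,1)$ if and only if $p\ge a/2+1/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), both $\psi_0$ and $\psiC$ are powers of $\eps$. So either $\psiC\le\psi_0$, or $\psi_0=\psiC^{1+\delta}$ for a fixed $\delta>0$. Apply \eqref{eqKroll} and Theorems~\ref{thmUpperC} and~\ref{thmLowerC}.

For (b) and (c), note that $(\eps^2\sigma^n)^{2p/((2+n)a+2p+1)}$ equals $\psiC$ for $n=1$, and equals $\psiG$ with $\rho=1$ for $n=2$. For a given value of $k_0$, this expression is largest at
\[
\eps=k_0^{-(2p\vee(a+p+1/4))},\qquad\sigma=k_0^{-(2p\vee a)}.
\]
There it is at most $\psi_0$ if and only if $2(p-a-1/4)_++n(2p-a)_+\ge1/2$, that is, $p\ge a/2+1/(4n)$. Otherwise it exceeds $\psi_0$ by a power of $k_0$. The claims now follow from the four theorems above.
\end{proof}

For example, let $a=1$, $p=1/2$ and $\sigma=\eps^{4/7}$. The minimax error is of order $\eps^{4/7}$ under independence, $\eps^{11/21}$ over $\Gc_1$, and $\eps^{18/35}\ell(1/\eps)^{-1/10}$ over $\Cc$. If instead $\sigma=\eps$, then $\psiG\le\psi_0$ for all $a$ and $p$, whereas $\psiC>\psi_0$ exactly when $p<1/4$.

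\section{Application to testing problems}\label{secTest}

Under independence, the rate of goodness-of-fit testing obtained in \cite[Table 3]{Kro19} is
\[
\psi_1=\eps^{8p/(4a+4p+1)}\vee\sigma^2\vee\sigma^{2p/a}.
\]

\begin{theorem}\label{thmTest}
Let $\eps,\sigma\in(0,1)$ and $\rho\in[0,1]$. In the worst case over $\theta^\circ\in\Theta$, the minimax testing rate over $\Gc_\rho$ is $\psiT=\psi_1\vee\psiG$. Over $\Cc$ it is given by the same expression with $\rho=1$.
\end{theorem}

The proof is in Appendix~\ref{appTest}, and Table~\ref{tabRates} collects the rates. For $\sigma=\eps$ and $p<1/4$, estimation and testing have the same rate under independence. Over $\Cc$ the testing rate is unchanged, while estimation becomes slower by a power of $\eps$.

\begin{table}[ht]
\caption{Minimax rates. The estimation rate over $\Cc$ is for $\sigma=\eps^s$ with $s>0$ fixed. All other entries hold for all $\eps,\sigma\in(0,1)$.}\label{tabRates}
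\renewcommand{\arraystretch}{1.7}
\small
\begin{tabular}{l|ll}
 & Estimation of $\q(\theta)$ & Goodness-of-fit testing\\ \hline
Independent \cite{Kro19} & $\psi_0$ & $\psi_1$\\
Gaussian, $\Gc_\rho$ & $\psi_0\vee(\rho\eps\sigma)^{\frac{4p}{4a+2p+1}}$ & $\psi_1\vee(\rho\eps\sigma)^{\frac{4p}{4a+2p+1}}$\\
Arbitrary, $\Cc$ & $\psi_0\vee\big(\eps^2\sigma/\sqrt{\ell(1/\eps)}\big)^{\frac{2p}{3a+2p+1}}$ & $\psi_1\vee(\eps\sigma)^{\frac{4p}{4a+2p+1}}$
\end{tabular}
\end{table}

\section{Conclusion and open questions}

For Sobolev signals and polynomially decaying eigenvalues, we have determined how far the rates of \cite{Kro19} extend beyond independent noises. Three points are not settled here.
\begin{itemize}
\item Theorem~\ref{thmLowerC} does not cover the narrow zone in which $\psiC/\psi_0$ diverges more slowly than every power of $1/\psiC$.
\item Our procedures use $a$, $p$ and $d$, and in the Gaussian case $\rho$. We do not know whether the gain of the iterated logarithm survives adaptation.
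\item The lower bounds let the dependence vary freely with $j$. Regularity in $j$, or access to replicated observations, may allow faster rates.
\end{itemize}

\appendix

\section{A general tool for lower bounds}\label{appTool}

Given an integer $k$, put $I=[1,d]$, $J=\{j:d^{-1/a}k\le j\le k\}$ and
\[
\vartheta=\frac L{2d}\,k^{-p-1/2},\qquad M=\frac{\vartheta k^{-a}}{\eps},\qquad\tau=\sigma k^a .
\]
Note that $|J|\asymp k$. A \emph{triple} $(u,t,Q)$ consists of $u\in\R$, $t\in I$ and a law $Q$ on $\R^2$ with standard normal marginals. We write $Q_\perp$ for the product law.

Triples $(u_j,t_j,Q_j)_{j\in J}$ define a parameter by
\[
\lambda_j=k^{-a}t_j,\qquad\theta_j=\vartheta u_j/t_j,\qquad(\xi_j,\eta_j)\sim Q_j\qquad(j\in J).
\]
For $j\notin J$ we take $\lambda_j=j^{-a}$, $\theta_j=0$ and $Q_\perp$. The noise pairs are independent across $j$. Then $\lambda\in\Ec$, and
\[
(X_j/\eps,\,Y_j/\sigma)=(Mu_j+\xi_j,\ t_j/\tau+\eta_j)\qquad(j\in J).
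\]
Let $P_{u,t,Q}$ denote the law of this pair. The next lemma is a form of the method of two fuzzy hypotheses \cite[Section 2.7.4]{Tsy09}.

\begin{lemma}\label{lemTool}
Let $C_0\ge1$, and let $\Lambda$ be a signed measure on triples, of total mass zero, such that
\begin{gather*}
\int(1+u^2+k^{-1/2}u^4)\,\dd|\Lambda|\le C_0,\qquad
\Big|\int u^2t^{-2}\,\dd\Lambda\Big|\ge C_0^{-1},\\
\Big\|\int P_{u,t,Q}\,\dd\Lambda\Big\|_1\le k^{-2}.
\end{gather*}
Let $\Qc$ contain all couplings built as above from $Q_\perp$ and the laws used by $\Lambda$. If $k$ exceeds a constant depending on $C_0,a,d$, then $\Mc(\Qc)\gtrsim C_0^{-2}k^{-2p}$.
\end{lemma}

\begin{proof}
Complete $\Lambda^+/C_0$ and $\Lambda^-/C_0$ to probability measures $\pi_+$ and $\pi_-$ by adding the same atom at $(0,1,Q_\perp)$. Draw the triples i.i.d.\ from $\pi_\pm$. The two resulting laws of $(X,Y)$ are within $1/k$ in total variation. The prior means $\q_\pm$ of $\q(\theta)$ differ by
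\[
D\ge\vartheta^2|J|C_0^{-2}\asymp C_0^{-2}k^{-2p}.
\]

Under either prior, $\sum_Ju_j^2$ and $\sum_Ju_j^2t_j^{-2}$ have means at most $k$ and variances at most $k^{3/2}$. Moreover $\theta\in\Theta$ whenever $\sum_Ju_j^2\le4k$. By Chebyshev's inequality, the event $\{\theta\in\Theta,\ |\q(\theta)-\q_\pm|\le D/4\}$ has probability $1-O(k^{-1/2})$.

For any estimator, the probabilities of $|\widetilde\q-\q_\pm|\ge D/2$ under the respective priors sum to at least $1-1/k$. So for large $k$, under one of the priors, we have $\theta\in\Theta$ and $|\widetilde\q-\q(\theta)|\ge D/4$ with probability at least $1/4$.
\end{proof}

\section{Proof of Proposition~\ref{propKernel}}\label{appKernel}

All constants in this section are absolute. For $V\le1$ take $h=0$, so assume $1\le V\le H$. For complex $z$ with $\re z<1$, put
\[
h_z(x)=\frac{x^2-(1-z)}{(1-z)^{5/2}}\exp\Big(-\frac{z\,x^2}{2(1-z)}\Big).
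\]
Then $h_0(x)=x^2-1$, and $h_z\phi$ is the second derivative of the Gaussian density with complex variance $1-z$. Consequently
\begin{equation}\label{eqHz}
\Eb h_z(m+Z)=m^2e^{-zm^2/2},\qquad\int e^{\ii tx}h_z(x)\phi(x)\,\dd x=-t^2e^{-(1-z)t^2/2}.
\end{equation}

\emph{Step 1: a function satisfying (ii) and (iii).}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $f(v)=e^{-v/2}(1-\chi(Vv))$. This function vanishes for $v\le0$ and equals $e^{-v/2}$ for $v\ge1/V$. It satisfies $\|f\|_1\le2$ and $\|f^{(n)}\|_\infty\lesssim V^n$ for $n\le3$.

Let $\kappa$ be a Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $f_H(v)=\int f(v-y/H)\kappa(y)\,\dd y$. Then $\|f-f_H\|_\infty\lesssim V/H$. We also have
\begin{equation}\label{eqfH}
|(f-f_H)^{(n)}(v)|\lesssim V^n\{(1+Vv)^{-4}+H^{-4}\}\qquad(v\ge0,\ n\le3).
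\end{equation}
For $v\le2/V$ this is immediate. For $v>2/V$, subtract from $f^{(n)}(v-y/H)$ its cubic Taylor polynomial at $y=0$. This polynomial integrates against $\kappa$ to $f^{(n)}(v)$. The remainder is $\lesssim(y/H)^4$ for $|y|\le Hv/2$, and $\lesssim V^n(1+|y|)^3$ otherwise. The rapid decay of $\kappa$ now gives \eqref{eqfH}.

By Fourier inversion,
\[
W(v):=e^{v/2}f_H(v)=\int_{-H}^Hc(\omega)e^{(1/2+\ii\omega)v}\,\dd\omega,\qquad\text{with }|c(\omega)|\lesssim1 .
\]
Define $g^*=h_0-\int_{-H}^Hc(\omega)h_{1/2+\ii\omega}\,\dd\omega$. By \eqref{eqHz}, $\Eb g^*(m+Z)=m^2(1-W(-m^2/2))$. For $v\le0$ we have $|W(v)|\le|f_H(v)-f(v)|\lesssim V/H$. So $g^*$ satisfies (ii).

The Fourier transform of $g^*\phi$ is $-t^2U(t^2/2)$, where
\[
U(v)=e^{-v}(1-W(v))=e^{-v}\chi(Vv)+e^{-v/2}(f-f_H)(v).
\]
Since $1+Vv\le H(1+v)$, the bound \eqref{eqfH} gives $|U^{(n)}(v)|\lesssim V^n(1+Vv)^{-4}$ for $v\ge0$ and $n\le3$. Hence $y\mapsto y^2U(y^2/(2V))$ and its first three derivatives are $\lesssim(1+|y|)^{-3}$. Substituting $t=y/\sqrt V$ in the inversion formula and integrating by parts, we get
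\[
|g^*(x)\phi(x)|\lesssim V^{-3/2}\big(1+|x|/\sqrt V\big)^{-3}.
\]
So $g^*$ satisfies (iii).

\emph{Step 2: making the correction bounded.}
The map $z(\zeta)=\frac12+\frac\ii\pi\artanh\zeta$ sends the unit disc onto the strip $1/4<\re z<3/4$. It satisfies
\[
z(\tanh\pi\omega)=\tfrac12+\ii\omega,\qquad|z(\zeta)-\tfrac12|\le\pi^{-1}\artanh|\zeta| .
\]
Let $n=\lceil e^{8H}\rceil$. Let $\widetilde h_\omega(x)$ be the Taylor polynomial of degree $n-1$ of $\zeta\mapsto h_{z(\zeta)}(x)$ at $0$, evaluated at $\zeta=\tanh\pi\omega$. We set
\[
h=\re\int_{-H}^Hc(\omega)\widetilde h_\omega\,\dd\omega,\qquad g=h_0-h .
\]

On the circle $|\zeta|=1/2$ we have $|z-1/2|\le1/4$, and so
\[
\re\frac z{1-z}=\frac{1/4-|z-1/2|^2}{|1-z|^2}\ge\frac13 .
\]
Thus $h_z$ and $h_z'$ are uniformly bounded there. Cauchy's estimates give $\|h\|_\infty+\|h'\|_\infty\lesssim H2^n$, which proves (i).

On the circle $|\zeta|=\tanh2\pi H$ we have $|\im z|\le2H$. There
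\[
|\Eb h_z(m+Z)|\le m^2,\qquad|h_z(x)\phi(x)|\lesssim(1+x^2)e^{-x^2/(40H^2)} .
\]
Taylor expansion commutes with the expectation, by Cauchy's formula and Fubini's theorem. For $|\omega|\le H$, the Taylor remainders are therefore at most these two bounds times $\varrho^n/(1-\varrho)$, where
\[
\varrho=\frac{\tanh\pi H}{\tanh2\pi H}=1-\frac1{2\cosh^2\pi H}\le1-\tfrac12e^{-2\pi H}.
\]
As $8>2\pi$, we have $\varrho^n/(1-\varrho)\lesssim H^{-6}$. After integration over $\omega$, the difference $g-\re g^*$ contributes $O(H^{-5}m^2)$ to (ii) and $O(H^{-1})$ to (iii). Both are admissible because $1\le V\le H$.\qed

\section{Proofs of Section~\ref{secLower}}\label{appLower}

We keep the notation of Appendix~\ref{appTool}.

\subsection{Proof of Theorem~\ref{thmLowerG}}\label{appGauss}
Let $\beta$ be the density of $\frac16\sum_{n\ge1}n^{-3/2}U_n$, where the $U_n$ are independent and uniform on $[0,1]$. It is supported in $[0,1/2]$. Differentiating each of the first $n$ convolution factors once shows that $\beta$ is smooth on $\R$, with
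\begin{equation}\label{eqGevrey}
\|\beta^{(n)}\|_1\le12^n(n!)^{3/2}.
\end{equation}
Put $R(u,t)=(\min(u,t)-1)(d-\max(u,t))$. On $I^2\times[0,1/2]$ define
\[
\Lambda=\beta(r)\,\dd u\,\dd t\,\dd r-(d-1)\sum_{n\ge0}\frac{R(t,t)^n\beta^{(n)}(r)}{n!\,(n+1)!}\,\delta_t(\dd u)\,\dd t\,\dd r .
\]
By \eqref{eqGevrey} this is a finite signed measure. It depends only on $d$.

\begin{lemma}\label{lemNull}
If $P$ is smooth on $I^2\times[0,1/2]$ and $\partial_rP=\partial_u\partial_tP$, then $\int P\,\dd\Lambda=0$.
\end{lemma}

\begin{proof}
For $n\ge1$, the function $R^n$ is Lipschitz and vanishes on the boundary of $I^2$. Its derivative in $t$ is
\[
\partial_tR^n=\begin{cases}-n(u-1)^n(d-t)^{n-1},&u<t,\\ n(t-1)^{n-1}(d-u)^n,&u>t.\end{cases}
\]
As a function of $u$, this vanishes at $1$ and $d$, jumps by $n(d-1)R(t,t)^{n-1}$ at $u=t$, and has derivative $-n^2R^{n-1}$ elsewhere. Two integrations by parts give
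\[
\iint R^n\,\partial_u\partial_tP\,\dd u\,\dd t=-n^2\iint R^{n-1}P\,\dd u\,\dd t+n(d-1)\int R(t,t)^{n-1}P(t,t,r)\,\dd t .
\]
Let $A_n=(n!)^{-2}\iiint R^n\beta^{(n)}P$. Integrating by parts in $r$ and using the equation for $P$, we obtain
\[
A_{n-1}-A_n=\frac{d-1}{(n-1)!\,n!}\iint R(t,t)^{n-1}\beta^{(n-1)}(r)P(t,t,r)\,\dd t\,\dd r .
\]
By \eqref{eqGevrey}, $A_n\to0$. Summing over $n\ge1$ proves the lemma.
\end{proof}

By \eqref{eqKroll} we may assume $\rho>0$, and only the term $\psiG$ needs proof. Take $k=\lceil C\psiG^{-1/(2p)}\rceil$ with $C$ large. Then
\[
\frac M\tau=\frac{L\,k^{-2a-p-1/2}}{2d\,\eps\sigma}\le\rho .
\]
Identify $r\in[0,1/2]$ with the bivariate normal law $Q_r$ of correlation $rM/\tau$. Then $\Lambda$ is a measure on triples, and the resulting couplings lie in $\Gc_\rho$.

Plackett's identity states that the derivative of the bivariate normal density in the correlation equals its mixed derivative $\partial_x\partial_y$. So, at each point $(x,y)$, the density of $P_{u,t,Q_r}$ satisfies $\partial_rP=\partial_u\partial_tP$. Lemma~\ref{lemNull} gives
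\begin{equation}\label{eqExact}
\int P_{u,t,Q_r}\,\dd\Lambda=0 .
\end{equation}
In particular $\Lambda$ has total mass zero. Since $u^2t^{-2}=1$ on the diagonal,
\[
\int u^2t^{-2}\,\dd\Lambda=\int_Iu^2\,\dd u\int_It^{-2}\,\dd t-(d-1)^2 ,
\]
and this is positive by the Cauchy--Schwarz inequality. Lemma~\ref{lemTool} yields $\Mc(\Gc_\rho)\gtrsim k^{-2p}\asymp\psiG$.\qed

\subsection{Proof of Theorem~\ref{thmLowerC}}
We need a signed Gaussian location mixture whose ratio to $\phi$ is bounded. By Hardy's theorem \cite{Har33}, only the multiples of $\phi$ have this property exactly. The next lemma gives non-trivial examples up to a doubly exponentially small error.

\begin{lemma}\label{lemHardy}
There is an absolute constant $C_2$ such that, for all sufficiently large $H$, there are a signed measure $\nu$ on $\R$ and a continuous even function $F$ with
\begin{enumerate}[(i)]
\item $\nu(\R)=0$, $\int(1+z^4)\,\dd|\nu|\le C_2$ and $\int z^2\,\dd\nu\ge C_2^{-1}$,
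\item $|F(x)|\le\frac12\min(|x|,\sqrt H)$,
\item $\displaystyle\int\Big|\sqrt H\int\phi\Big(x-\frac z{\sqrt H}\Big)\nu(\dd z)-\big(F(x)-\Eb F(Z)\big)\phi(x)\Big|\,\dd x\le C_2\sqrt H\,e^{-e^H/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa$ be a smooth probability density supported in $[2,3]$. The function $A(z)=\int\kappa(r)e^{-\ii rz^2/2}\,\dd r$ decays faster than every power. Define the complex measure
\[
\nu_0(\dd z)=e^{3\pi\ii/4}A(z)\Big(\int_{-H}^He^{-\cosh y}\,e^{-\ii yz^2/(2H)}\,\dd y\Big)\dd z .
\]
Then $\int(1+z^4)\,\dd|\nu_0|\lesssim1$. Inserting a Gaussian factor and letting it tend to $1$, we find
\[
\int z^2A(z)\,\dd z=\sqrt{2\pi}\,e^{-3\pi\ii/4}\int\kappa(r)r^{-3/2}\,\dd r .
\]
By dominated convergence, $\int z^2\,\dd\nu_0$ has a positive limit as $H\to\infty$.

Put $E_x(\omega)=e^{3\pi\ii/4}\sqrt{2\pi H/\omega}\,\exp(x^2/(2\omega))$. Evaluating the Gaussian integral in $z$ gives
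\[
\int\phi\Big(x-\frac z{\sqrt H}\Big)\nu_0(\dd z)=\phi(x)\int\kappa(r)\int_{-H}^He^{-\cosh y}E_x\big(1+\ii(rH+y)\big)\,\dd y\,\dd r .
\]
We move the inner path from $[-H,H]$ to $[-H,H]+\ii$. On the rectangle between these segments, $\omega=1+\ii(rH+y)$ has $0\le\re\omega\le1$ and $\im\omega\ge H$. For $H\ge2$ this gives $|E_x(\omega)|\le\sqrt{2\pi}\,e^{x^2/4}$. Also $|e^{-\cosh y}|\le e^{-\cosh(\re y)/2}$ there, because $\cos1>1/2$. Hence the two vertical sides contribute $O(e^{-e^H/4})$ in $L^1(\dd x)$.

The upper side contributes $\phi(x)F_0(x)$, where
\[
F_0(x)=\int\kappa(r)\int_{-H}^He^{-\cosh(y+\ii)}E_x\big(\ii(rH+y)\big)\,\dd y\,\dd r .
\]
This function is even. The exponent $x^2/(2\omega)$ is now purely imaginary, so
\[
|F_0(x)-F_0(0)|\lesssim\min(1,x^2/H)\le\min(1,|x|/\sqrt H).
\]

Let $\nu=c\re\big(\nu_0-\nu_0(\R)\delta_0\big)$ and $F=c\sqrt H\re\big(F_0-F_0(0)\big)$, with a small absolute constant $c>0$. Then (i) and (ii) hold. Moreover (iii) holds with some constant in place of $\Eb F(Z)$. Since $\nu(\R)=0$, integration in $x$ shows that this constant differs from $\Eb F(Z)$ by at most the same error. This proves (iii).
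\end{proof}

\emph{Step 1: choice of parameters.}
Put $k_1=\psiC^{-1/(2p)}=(\eps^2\sigma)^{-1/b}$. If $k_1$ is bounded, then $\psi_0\ge\sigma\gtrsim1$ and \eqref{eqKroll} suffices. So let $k_1$ be large, and set
\[
H=2\log\log k_1,\qquad k=\lceil k_1H^{1/(2b)}\rceil .
\]
The assumption $\psi_0\le\psiC^{1+\delta}$ gives $k_0\ge k_1^{1+\delta}\ge k^{1+\delta/2}$. Using $\sigma\le k_0^{-a}$ and $\eps\le k_0^{-a-p-1/4}$, we get
\begin{equation}\label{eqParam}
\tau\le k^{-a\delta/2},\qquad M\gtrsim k^{-1/4},\qquad \frac{M^2}\tau\asymp\frac{k^{-b}}{\eps^2\sigma}\asymp H^{-1/2}.
\end{equation}
Take $\nu$ and $F$ from Lemma~\ref{lemHardy}.

\emph{Step 2: the couplings.}
Let $B$ be the distribution function of the uniform law on $[-1/2,1/2]$, and put
\[
\Gamma(x,v)=\Eb B(v-F(Z))-B(v-F(x)).
\]
Then $|\Gamma|\le1$, $|\partial_v\Gamma|\le1$, and $\Gamma(x,v)=0$ for $|v|>\sqrt H$. Furthermore
\begin{equation}\label{eqGamma}
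\int\Gamma(x,v)\phi(x)\,\dd x=0,\qquad\int\Gamma(x,v)\,\dd v=F(x)-\Eb F(Z).
\end{equation}
Since $|F(x)|\le|x|/2$, we also have the one-sided bound
\begin{equation}\label{eqOneSided}
\partial_v\Gamma(x,v)\le\Pb(|Z|\ge2|v|-1)\lesssim\phi(v).
\end{equation}

Fix a smooth non-zero function $\varsigma:\R\to[0,1]$ with compact support in $(1,d)$. Put $S(y)=\Eb\varsigma(\tau(y-Z))$. Then
\[
0\le S\le1,\qquad|S'|\lesssim\tau,\qquad S'(y)=\int\varsigma'(t)\phi(y-t/\tau)\,\dd t .
\]
For $t\in I$ and a constant $c_0>0$, define
\[
f_t(x,y)=\phi(x)\Big\{\phi(y-t/\tau)-c_0\,\partial_y\big[S(y)\Gamma(x,y-t/\tau)\big]\Big\}.
\]
Write $v=y-t/\tau$. By \eqref{eqParam}, $\tau e^{H/2}=\tau\log k_1\le1$, so $|S'\Gamma|\lesssim\phi(v)$. Together with \eqref{eqOneSided}, this shows that $f_t\ge0$ if $c_0$ is a small enough constant.

The correction term integrates to zero in $y$, being a derivative. It integrates to zero in $x$ by \eqref{eqGamma}. Hence $f_t$ is the density of $P_{0,t,Q_t}$ for a law $Q_t$ with standard normal marginals. As $f_t$ is even in $x$, the two coordinates of $Q_t$ are uncorrelated. All resulting couplings therefore lie in $\Uc$.

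\emph{Step 3: the signed measure.}
Let $\Lambda=\Lambda_1+\Lambda_2$. Here $\Lambda_1$ is the image of $c_0\tau\sqrt H\,\nu(\dd z)\,\varsigma'(t)\,\dd t$ under the map $(z,t)\mapsto(z/(M\sqrt H),t,Q_\perp)$, and
\[
\Lambda_2=\int_I\big(\delta_{(0,t,Q_t)}-\delta_{(0,t,Q_\perp)}\big)\,\dd t .
\]
Both parts have total mass zero and total variation $\lesssim1$. By \eqref{eqParam} and Lemma~\ref{lemHardy}(i),
\begin{gather*}
\int u^2\,\dd|\Lambda|\lesssim\frac{\tau}{M^2\sqrt H}\asymp1,\qquad
\int u^4\,\dd|\Lambda|\lesssim\frac1{M^2H}\lesssim\sqrt k,\\
\int u^2t^{-2}\,\dd\Lambda=\frac{2c_0\tau}{M^2\sqrt H}\int z^2\,\dd\nu\int\varsigma(t)t^{-3}\,\dd t\gtrsim1 .
\end{gather*}

It remains to check the last condition of Lemma~\ref{lemTool}. Put
\[
G(x,y)=c_0\tau\big(F(x)-\Eb F(Z)\big)\phi(x)S'(y).
\]
By Lemma~\ref{lemHardy}(iii) and $\|S'\|_1\lesssim1$, the density of $\int P_{u,t,Q}\,\dd\Lambda_1$ differs from $G$ by $O(e^{-(\log k_1)^2/4})$ in $L^1$.

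The density of $\int P_{u,t,Q}\,\dd\Lambda_2$ is
\[
-c_0\phi(x)\int_I\partial_y\big[S(y)\Gamma(x,y-t/\tau)\big]\,\dd t .
\]
With $\R$ in place of $I$, this equals $-G$ by \eqref{eqGamma}. Let $c_1>0$ be the distance from the support of $\varsigma$ to the complement of $I$. The $L^1$ norm of the part with $t\notin I$ is at most
\[
c_0\int_{|v|\le\sqrt H}\int_{t\notin I}\Eb\big[(\varsigma+|\varsigma'|)(t+\tau(v-Z))\big]\,\dd t\,\dd v\lesssim\sqrt H\,\Pb\big(|Z|\ge c_1/\tau-\sqrt H\big).
\]
By \eqref{eqParam}, both errors are $o(k^{-2})$. Lemma~\ref{lemTool} now gives
\[
\Mc(\Uc)\gtrsim k^{-2p}\asymp\psiC H^{-p/b},
\]
and $H\asymp\ell(1/\psiC)$ completes the proof.\qed

\section{Proof of Theorem~\ref{thmTest}}\label{appTest}

\subsection{Upper bound}
For the class $\Cc$, read $\rho=1$. Let $k=\lfloor\psiT^{-1/(2p)}\rfloor$. The definition of $\psiT$ gives
\begin{equation}\label{eqTestBasic}
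\eps^2k^{2a+1/2}+\sigma^2k^{2(a-p)_+}+\rho\eps\sigma\big(k^{2a-p+1/2}+k^a\big)\lesssim\psiT .
\end{equation}
As in \cite{SJ20}, we base the test on the differences $X_j-\theta_j^\circ Y_j$. Let
\[
T=\sum_{j\le k}j^{2a}\big\{(X_j-\theta_j^\circ Y_j)^2-\eps^2\big\}.
\]
For $j\le k$ put $v_j=j^a\lambda_j(\theta_j-\theta_j^\circ)$, $A_j=\eps j^a\xi_j$ and $B_j=\sigma j^a\theta_j^\circ\eta_j$. Then
\[
T-\|v\|^2=2\langle v,A-B\rangle+\big(\|A\|^2-\Eb\|A\|^2\big)+\|B\|^2-2\langle A,B\rangle .
\]
By \eqref{eqTestBasic}, $\Eb\langle v,A\rangle^2\lesssim\psiT\|v\|^2$, $\var\|A\|^2\lesssim\psiT^2$ and $\Eb\|B\|^2\lesssim\psiT$.

Consider the last term. Under any coupling,
\[
\Eb|\langle A,B\rangle|\le\eps\sigma\sum_{j\le k}j^{2a}|\theta_j^\circ| .
\]
Over $\Gc_\rho$, the mean of $\langle A,B\rangle$ is at most $\rho$ times this bound in absolute value. Its variance is then at most $4\eps^2k^{2a}\Eb\|B\|^2\lesssim\psiT^2$, by the Poincar\'e inequality. In both cases, \eqref{eqLone} and \eqref{eqTestBasic} lead to
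\[
\Eb\big|T-\|v\|^2\big|\lesssim\psiT+\psiT^{1/2}\|v\| .
\]

Reject when $T\ge\widetilde C\psiT$, where $\widetilde C\ge1$. Under the null hypothesis $v=0$. If $\|\theta-\theta^\circ\|^2\ge C\psiT$ with $C$ large, then
\[
\|v\|^2\ge d^{-2}\big(C\psiT-4L^2k^{-2p}\big)\ge2\widetilde C\psiT .
\]
By Markov's inequality, both error probabilities are $O(\widetilde C^{-1/2})$.

\subsection{Lower bound}
Since $\Gc_1\subset\Cc$, it suffices to consider $\Gc_\rho$. We treat each term of $\psiT$ separately.

The term $\eps^{8p/(4a+4p+1)}$ is the lower bound for $\theta^\circ=0$ under independence \cite[Theorem 5.2 and Table 2]{Kro19}.

For the two terms in $\sigma$ we use independent noises and a two-point argument like the one in \cite{Kro19}. Fix $j$ and put $z=c\min(1,\sigma j^a)$, where $c=\min(\alpha,d-1)$. Let $\theta^\circ$ have the single non-zero entry $\theta_j^\circ=Lj^{-p}$. Compare $\theta^\circ$ and $\lambda_j=j^{-a}$ with $\theta=\theta^\circ/(1+z)$ and $\lambda_j=(1+z)j^{-a}$. The law of $X$ is the same in both cases, and the laws of $Y$ are within $c$ in total variation. The squared separation is of order $j^{-2p}z^2$. The choices $j=1$ and $j=\lceil\sigma^{-1/a}\rceil$ give $\sigma^2$ and $\sigma^{2p/a}$.

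For the term $\psiG$, take $k$ and $\Lambda$ from Appendix~\ref{appGauss}. Let $\theta_j^\circ=\vartheta$ for $j\in J$, and $\theta_j^\circ=0$ otherwise. Normalise $\Lambda^+$ and $\Lambda^-$ to probability measures $\pi_+$ and $\pi_-$, and draw the triples i.i.d.\ from one of them. All resulting signals lie in $\Theta$, because $u_j/t_j\le d$. By \eqref{eqExact}, the observations have the same law under both priors.

The measure $\pi_-$ is carried by $\{u=t\}$, so $\theta=\theta^\circ$ almost surely under this prior. The measure $\pi_+$ does not depend on $k$ and gives positive mass to $\{u\ne t\}$. By the law of large numbers,
\[
\|\theta-\theta^\circ\|^2=\vartheta^2\sum_{j\in J}(u_j/t_j-1)^2\gtrsim k^{-2p}
\]
with probability at least $1-\alpha$ under $\pi_+$, once the constant in the definition of $k$ is large enough. Hence $\Rc(c\psiG)\ge1-\alpha$ for some $c>0$ depending only on $\alpha,a,p,d,L$.\qed

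\end{document}
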